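\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{Design-Dependent Minimax Rates for\\ Denoising Permuted Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the prediction error of linear regression with $n$ shuffled samples, $m$ responses and a fixed design $A$ of rank $r$. Pananjady, Wainwright and Courtade determined the minimax rate up to a factor $\log n$, for designs obeying a separation condition. We show that the maximum likelihood estimator is minimax optimal within a universal constant for every design. If $r\le n^{0.99}$ or $m\ge 0.01\log n$, then for every design the rate is $\sigma^2(r/n+D_m(A)/m)$, where $D_m(A)$ is the worst-case error in denoising a single row. The same formula holds at all ranks when the leverage scores are balanced. For Gaussian designs we find the exact asymptotic constant whenever the permutation term dominates. For the model with outliers, we determine the rate for all designs and all dimensions.
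\end{abstract}

\section{Introduction}

Regression data sometimes arrive without the labels that pair each response with its covariates. With covariates $a_1,\dots,a_n\in\R^d$ forming the rows of a known matrix $A$, and with responses in $\R^m$, this leads to the model
\begin{equation}\label{model}
Y=\Pi^*AX^*+W.
\end{equation}
Here the permutation matrix $\Pi^*$ and the coefficients $X^*\in\R^{d\times m}$ are unknown, and $W$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. Two applications from~\cite{PWC17} show how different the relevant designs can be.

\begin{example}[Point clouds]\label{ex:cloud}
The rows of $A$ and $Y$ are keypoints in two views of an object, related by an unknown linear map. A natural model for a generic cloud is a matrix $A$ with independent entries.
\end{example}

\begin{example}[Anonymous sensors]\label{ex:sensor}
A network has $k$ types of sensor, with $n/k$ sensors of each type, and messages do not identify their sender. Then $A$ is a balanced one-way layout: each standard basis vector of $\R^k$ appears as a row $n/k$ times.
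\end{example}

The goal is to remove the noise from $Y$. The difficulty of doing so is measured by the minimax risk
\begin{equation}\label{risk}
\M(A)=\frac1{nm}\inf_{\widehat\Theta}\sup_{\Pi^*,X^*}\E\|\widehat\Theta-\Pi^*AX^*\|^2,
\end{equation}
where the norm is the Frobenius norm and $\widehat\Theta$ is any function of $(Y,A)$. Requiring the form $\widehat\Theta=\widehat\Pi A\widehat X$, as in~\cite{PWC17}, costs at most a factor of four, by projection.

Write $r=\rank(A)$. The main theorem of Pananjady, Wainwright and Courtade~\cite{PWC17} gives the rates
\begin{equation}\label{old}
\sigma^2\Big(\frac rn+\frac1m\Big)\qquad\text{and}\qquad
\sigma^2\Big(\frac rn+\frac{\min\{m,\log n\}}m\Big)
\end{equation}
as lower and upper bounds, respectively. The upper bound is for the maximum likelihood estimator (MLE). The lower bound needs a separation condition: the range of $A$ must contain a unit vector whose sorted entries jump by order $n^{-1/2}$ at a fixed quantile. They also show that singular value thresholding has error of order at most $\sigma^2r(1/n+1/m)$. They leave open whether the logarithm is necessary, whether separation is necessary, and how the structure of $A$ should enter the rate. These three questions are the subject of this paper.

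To our knowledge, the bounds above are still the best available for general designs. Related work treats recovery of the permutation or the coefficients~\cite{PWC18,HSS17,SBL20}, detection~\cite{GWX26}, and denoising under shape constraints~\cite{FMR19} or with finite alphabets and constrained coefficients~\cite{BM17}. The theory of Le Cam~\cite{LeC73} and Birg\'e~\cite{Bir83}, in the sharp form given by Neykov~\cite{Ney22} and Prasadan and Neykov~\cite{PN24}, expresses minimax rates through local entropy. Here it leaves one to compute the local entropy of a union of $n!$ subspaces.

When $X^*$ is known, model~\eqref{model} is the oracle problem of compound decision theory~\cite{Rob51,JZ09}. Greenshtein and Ritov~\cite{GR09}, Han and Niles-Weed~\cite{HNW24}, and Liang and Han~\cite{LH25} show that estimating each row separately is then nearly optimal, with additive errors and under boundedness or tail conditions. We need a multiplicative comparison of worst-case risks, in any dimension, for an unknown and unbounded $X^*$.

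\subsection{Our contributions}

We identify a functional $D_m(A)$ that replaces both numerators, $1$ and $\min\{m,\log n\}$, in~\eqref{old}. It gives a lower bound for every design and an upper bound with one additional term, $\sigma^2r\log r/(nm)$. That term is absorbed unless, simultaneously, $r=n^{1-o(1)}$, $m=o(\log n)$ and the leverage scores are unbalanced. In that remaining case we do not obtain a matching formula, although we prove that the MLE is rate optimal there as well. We then evaluate the rate in both examples, find the leading constant for Gaussian designs, and settle the rate for the outlier model of~\cite{PWC17}. Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them.

\paragraph{Notation:} We assume $n\ge2$ and $r\ge1$. Norms are Euclidean or Frobenius, and logarithms are natural. The index $J$ is uniform on $[n]$, and $z$ is an independent standard Gaussian vector. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

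\section{Main results}\label{sec:main}

We first treat general designs, and then turn to particular designs, exact constants and outliers.

\subsection{Minimax rates of prediction}

Consider a problem with a single row: the matrix $X$ is known, and a random row of $AX$ is observed in unit noise. Define
\begin{equation}\label{defD}
D_m(A)=\sup_{X\in\R^{d\times m}}\E\big\|X^\top a_J-\E[X^\top a_J\mid X^\top a_J+z]\big\|^2 .
\end{equation}
This quantity involves no permutations, and it depends on $A$ only through its range. It is a worst-case version, over scales and linear images, of the MMSE dimension of Wu and Verd\'u~\cite{WV11}. Let $\widehat\Theta_{\sf ML}$ be a matrix of the form $\Pi AX$ nearest to $Y$.

\begin{theorem}\label{thm:main}
The following hold for every design $A$ and every $m$, with $D=D_m(A)$.
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{rate}
c\sigma^2\Big(\frac rn+\frac Dm\Big)\le\M(A)\le C\sigma^2\Big(\frac rn+\frac Dm+\frac{r\log r}{nm}\Big).
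\end{equation}
If $r\le n^{1-\eta}$ or $m\ge\eta\log n$ for some $\eta\in(0,1]$, then $\M(A)\le C\eta^{-1}\sigma^2(r/n+D/m)$.
\item[(b)] For every $\eps\in(0,1]$,
\begin{equation}\label{sharp}
D-\sqrt{8D}\le\frac{m\M(A)}{\sigma^2}\le(1+\eps)D+\frac C{\eps^2}\,\frac{r(m+\log n)}n .
\end{equation}
\item[(c)] For all $(\Pi^*,X^*)$ and $x\ge0$, with probability at least $1-e^{-x}$,
\[
\frac1{nm}\|\widehat\Theta_{\sf ML}-\Pi^*AX^*\|^2\le C\Big(\M(A)+\frac{\sigma^2x}{nm}\Big).
\]
In particular, the worst-case risk of the MLE is at most $C\M(A)$.
\end{enumerate}
\end{theorem}

The term $r/n$ is the risk when the permutation is known. Part (a) says that not knowing the permutation costs as much as solving $n$ single-row problems. By part (b), this is exact to first order: $\M(A)\sim\sigma^2D/m$ along any sequence of designs with $D\to\infty$ and $r(m+\log n)=o(nD)$.

\subsection{Rates for particular designs}

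Up to constants, $D_m(A)$ can be written in terms of pairwise distances alone.

\begin{proposition}\label{prop:D}
\begin{enumerate}
\item[(a)] With $d_{ij}=\|X^\top(a_i-a_j)\|$, set
\[
\widetilde D=\sup_{X\in\R^{d\times m}}\frac1n\sum_{i=1}^n\frac{\sum_jd_{ij}^2e^{-d_{ij}^2}}{\sum_je^{-d_{ij}^2}}.
\]
Then $\widetilde D/3\le D_m(A)\le9\widetilde D$.
\item[(b)] If $s=\min\{r,m\}$ and $H$ is the entropy of $a_J$, then $D_m(A)\le s(1-e^{-2H/s})\le\min\{s,2H\}$.
\item[(c)] Unless all rows of $A$ are equal, $D_m(A)\ge\frac r{384n}\log\frac{4n}r$.
\end{enumerate}
\end{proposition}

Recall that the leverage scores of $A$ are the diagonal entries of the orthogonal projection onto its range. Their average is $r/n$.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] If $A$ has $k$ distinct rows, then $\M(A)\le C\sigma^2\big(r/n+\min\{r,m,\log k\}/m\big)$.
\item[(b)] Let $A$ have i.i.d.\ entries from a fixed nondegenerate law with finite variance. With probability tending to one as $n\to\infty$, uniformly in $(d,m)$,
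\[
\M(A)\asymp\sigma^2\Big(\frac rn+\frac{\min\{r,m,\log n\}}m\Big),
\]
where the constant in the lower bound depends on the law.
\item[(c)] If all leverage scores are at most $\kappa r/n$, then $D_m(A)\ge c\kappa^{-2}\min\{m,\log r\}$, and $\M(A)\le C\kappa^2\sigma^2\big(r/n+D_m(A)/m\big)$ for all $(n,m,r)$.
\end{enumerate}
\end{corollary}

Part (b) settles Example~\ref{ex:cloud}. For Example~\ref{ex:sensor}, parts (a) and (c) give
\[
\M(A)\asymp\sigma^2\Big(\frac kn+\frac{\min\{m,\log k\}}m\Big).
\]
For even $k$ this design obeys the separation condition, so neither rate in~\eqref{old} is correct throughout that class. To see the size of the discrepancy, take $m\asymp\log n$. If $k\asymp\sqrt n$, the risk is of order $\sigma^2$, while the earlier lower bound tends to zero. If $k\asymp\log n$, the risk is of order $\sigma^2\log\log n/\log n$, while neither earlier upper bound gives consistency.

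Without separation the permutation can be much cheaper. For $A=(1,0,\dots,0)^\top$, Proposition~\ref{prop:D} gives $D_m(A)\asymp(\log n)/n$, so the rate is $\sigma^2(m+\log n)/(nm)$.

\subsection{Exact constant for Gaussian designs}

Gaussian designs are asymptotically the hardest of their rank when the permutation term dominates.

\begin{theorem}\label{thm:gauss}
Let $r$ and $m$ depend on $n\to\infty$. Put $s=\min\{r,m\}$ and $\Phi=s(1-n^{-2/s})$, and suppose that $r/n=o(\Phi/m)$. Then, uniformly over designs of rank $r$,
\[
\M(A)\le(1+o(1))\,\sigma^2\Phi/m .
\]
Conversely, if $A\in\R^{n\times r}$ has i.i.d.\ standard Gaussian entries, then $m\M(A)/(\sigma^2\Phi)\to1$ in probability.
\end{theorem}

When $s\gg\log n$, the risk in the theorem is asymptotic to $2\sigma^2(\log n)/m$. When $m\le r=o(n)$ and $m=o(\log n)$, it is asymptotic to $\sigma^2$, so no estimator improves to first order on returning $Y$. The upper bounds with sharp constants come from the minimax theorem, and we do not claim that the MLE attains them.

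\subsection{Extensions to outliers}

The outlier model of~\cite{PWC17} replaces $\Pi^*$ by any binary matrix with a single one in each row. Rows of $A$ may therefore be repeated or omitted. Let $\M_{\sf out}(A)$ be the corresponding minimax risk.

For a nonempty set $S$ in a Euclidean space, let $L(S)$ be the logarithm of the largest $M$ such that some ball, of some radius $\rho>0$, contains $M$ points of $S$ at mutual distances at least $\rho/2$. Up to constants, this is the doubling dimension of $S$. Define
\[
L_m(A)=\max_{X\in\R^{d\times m}}L\big(\{X^\top a_1,\dots,X^\top a_n\}\big).
\]

\begin{theorem}\label{thm:out}
For every design $A$ and every $m$,
\[
\M_{\sf out}(A)\asymp\sigma^2\Big(\frac rn+\frac{L_m(A)}m\Big),
\]
and the MLE for this model attains this rate.
\end{theorem}

\section{Proofs}\label{sec:proofs}

We rescale so that $\sigma=1$, and write $R=nm\M(A)$ and $D=D_m(A)$. The parameter set $K(A)=\{\Pi AX\}$ is a finite union of subspaces of dimension $rm$. Restricting to one subspace, and using the estimator $Y$, shows that
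\begin{equation}\label{trivial}
rm\le R\le nm .
\end{equation}

\subsection{Facts about the Gaussian channel}

For a finitely supported random vector or matrix $\xi$, define
\[
I_\xi(t)=I(\xi;\sqrt t\,\xi+z),\qquad \mmse_\xi(t)=\E\|\xi-\E[\xi\mid\sqrt t\,\xi+z]\|^2 .
\]
The function $\mmse_\xi$ is nonincreasing, and $I_\xi(t)=\frac12\int_0^t\mmse_\xi(u)\,du$ by the identity of Guo, Shamai and Verd\'u~\cite{GSV05}. Passing between information and estimation error through this identity is a familiar device; see, for instance,~\cite{RXZ19}.

Call $\xi$ \emph{$B$-regular} if $t\mmse_\xi(t)\le B$ for all $t>0$. Since $t\mmse_\xi(t)=\mmse_{\sqrt t\xi}(1)$, we have three examples.
\begin{itemize}
\item For fixed $X$, the vector $X^\top a_J$ is $D$-regular.
\item For fixed $X$ and uniform $\Pi$, the matrix $\Pi AX$ is $nD$-regular, since its rows can be estimated separately.
\item Every finitely supported random element of $K(A)$ is $R$-regular, since a Bayes risk is at most the minimax risk.
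\end{itemize}
Suppose that $\xi$ is $B$-regular and that $\E\|\xi-x_0\|^2\le v$ for some fixed $x_0$. Then $\mmse_\xi(u)\le\min\{v,B/u\}\le\sqrt{vB/u}$. Integrating, and using $-\log(1-\eps)\le\eps(1+\eps)$ for $\eps\in(0,1/2]$, we obtain
\begin{gather}
\frac{\eps t}2\mmse_\xi(t)\le I_\xi(t)-I_\xi((1-\eps)t)\le\frac{\eps(1+\eps)}2B,\label{incr}\\
\frac t2\mmse_\xi(t)\le I_\xi(t)\le\min\Big\{\frac{tv}2,\sqrt{tvB}\Big\}.\label{total}
\end{gather}
Next, let $\xi'$ be an independent copy of $\xi$, and put $F_\xi(t)=-\E_\xi\log\E_{\xi'}e^{-t\|\xi-\xi'\|^2}$. For Gaussian mixtures, the entropy bounds of Kolchinsky and Tracey~\cite{KT17} read
\begin{equation}\label{KT}
F_\xi(t/8)\le I_\xi(t)\le F_\xi(t/2).
\end{equation}
Together with~\eqref{total}, they give
\begin{equation}\label{Fbound}
F_\xi(t)\le\sqrt{8tvB}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Parts (a) and (b) rest on three claims:
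\begin{subequations}
\begin{align}
R&\le(1+\eps)nD+C\eps^{-2}r(m+\log n)\quad\text{for }\eps\in(0,1],\label{ub}\\
R&\ge2^{-17}nD,\label{lb1}\\
R&\ge n(D-\sqrt{8D}).\label{lb2}
\end{align}
\end{subequations}
Claims~\eqref{ub} and~\eqref{lb2} are part (b). Claim~\eqref{lb1} and~\eqref{trivial} give the lower bound in part (a).

For the upper bounds in part (a), if all rows of $A$ are equal then $K(A)$ is a subspace and $R=rm$. Otherwise Proposition~\ref{prop:D}(c), whose proof is independent of this one, gives $r\log(n/r)\le384nD$. Hence~\eqref{ub} implies~\eqref{rate}. Finally, $r\log r$ is at most $\eta^{-1}r\log(n/r)$ if $r\le n^{1-\eta}$, and at most $\eta^{-1}rm$ if $m\ge\eta\log n$.

\subsubsection{Proof of upper bound}

We may assume that $d=r$ and $A^\top A=I_r$. The difficulty is that distant coefficient matrices can give nearly the same signal under different permutations. The following lemma limits how often this happens.

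\begin{lemma}\label{lem:list}
There are at most $n^{20r}$ linear maps $f_\ell:\R^{n\times m}\to\R^{r\times m}$ such that, for all $\Pi$, $X$ and $T$,
\[
\min_\ell\|X-f_\ell(T)\|^2\le12\|\Pi AX-T\|^2 .
\]
\end{lemma}

We first deduce~\eqref{ub} and then prove the lemma.

\paragraph{Proof of claim~\eqref{ub}:}
By the minimax theorem, $R$ is the supremum of $\mmse_\Theta(1)$ over finitely supported random $\Theta\in K(A)$.\footnote{Let $b$ exceed this supremum, and let $P_0$ be the law of $W$. For each $\theta\in K(A)$, the estimators in $L^2(P_0)$ with risk at most $b$ at both $0$ and $\theta$ form a bounded, closed, convex set, which is thus weakly compact. These sets have the finite intersection property by the minimax theorem for finite parameter sets, so they have a common point.}
Multiplying $\Theta$ by an independent uniform permutation cannot decrease its Bayes risk, because revealing that permutation restores the original problem. We may therefore take $\Theta=\Pi AX$, with $\Pi$ uniform and independent of a finitely supported $X$.

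Fix $\eps\in(0,1/2]$. Let $Y=\Theta+W$ and $Y'=\sqrt{1-\eps}\,Y+\sqrt\eps\,W'$, where $W'$ is an independent copy of $W$. Then $Y'$ is an observation of $\Theta$ at signal-to-noise ratio $1-\eps$, and $X\to\Theta\to Y\to Y'$ is a Markov chain. By~\eqref{incr} and the chain rule,
\begin{equation}\label{chain}
\frac\eps2\mmse_\Theta(1)\le I(\Theta;Y\mid Y')=I(\Theta;Y\mid Y',X)+I(X;Y\mid Y').
\end{equation}
Given $X$, the matrix $\Theta$ is $nD$-regular. So the first term on the right is at most $\eps(1+\eps)nD/2$, again by~\eqref{incr}.

For the second term, let $\bar X$ be $X$ with each entry rounded to a nearest integer. Then
\[
I(X;Y\mid Y')\le H(\bar X\mid Y')+I(X;Y,Y'\mid\bar X)=H(\bar X\mid Y')+I(X;Y\mid\bar X).
\]
Since $\Pi$ is independent of $X$, inequality~\eqref{total} gives
\[
I(X;Y\mid\bar X)\le I(X;Y\mid\bar X,\Pi)\le\tfrac12\E\|X-\bar X\|^2\le rm/8 .
\]
To bound the entropy, put $T=\E[\Theta\mid Y']$. By $R$-regularity, $\E\|\Theta-T\|^2\le2R$. Let $\ell$ be the first index attaining the minimum in Lemma~\ref{lem:list}, and let $N$ be $\bar X$ minus the rounding of $f_\ell(T)$. The integer matrix $N$ satisfies $\|N\|\le\|X-f_\ell(T)\|+\sqrt{rm}$, so $\E\|N\|^2\le48R+2rm$. The triple $(Y',\ell,N)$ determines $\bar X$, and hence
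\[
H(\bar X\mid Y')\le H(\ell)+H(N)\le20r\log n+\frac{rm}2\log\Big(2\pi e\Big(\frac{48R}{rm}+3\Big)\Big).
\]
Here $H(N)$ was bounded by adding independent uniform noise on the centered unit cube and comparing with a Gaussian of the same second moment.

Put $q=r(m+\log n)$. Substitute these bounds in~\eqref{chain} and take the supremum over priors. Since $x\mapsto x\log(2+R/x)$ is increasing, we find that
\[
R\le(1+\eps)nD+\frac{C_0q}\eps\log\Big(2+\frac Rq\Big)
\]
for a universal $C_0\ge1$. For $\lambda\in(0,1]$ and $u\ge0$ we have $\log(2+u)\le\log(2/\lambda)+\lambda u/2$. Taking $\lambda=\eps^2/C_0$, and recalling that $R$ is finite, we get
\[
(1-\eps/2)R\le(1+\eps)nD+C_0q\,\eps^{-1}\log(2C_0/\eps^2).
\]
As $(1+\eps)/(1-\eps/2)\le1+2\eps$, replacing $\eps$ by $\eps/2$ proves the claim.\qed

\paragraph{Proof of Lemma~\ref{lem:list}:}
The idea of enumerating the matches of $4r$ rows is due to Hsu, Shi and Sun~\cite{HSS17}. Their rows are fixed in advance, which loses a factor of order $n/r$. We obtain a constant by letting the rows and their weights depend on the residual.

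We use the following result of Boutsidis, Drineas and Magdon-Ismail~\cite[Lemma~3.6]{BDM14}. Suppose that $\sum_{i=1}^na_ia_i^\top=I_r$, that $b_1,\dots,b_n\ge0$, and that $r<k\le n$. Then there are weights $s_i\ge0$, at most $k$ of them nonzero, with
\[
\sum_is_ia_ia_i^\top\succeq\big(1-\sqrt{r/k}\big)^2I_r\qquad\text{and}\qquad\sum_is_ib_i\le\sum_ib_i .
\]
Let $E=AX-\Pi^\top T$, with rows $e_i=X^\top a_i-T_{\pi(i)}$. If $4r\le n$, apply the result with $k=4r$ and $b_i=\|e_i\|^2/\|E\|^2+1/n$, reading $0/0$ as $0$. We get $s_i\le2n$ and $\sum_is_i\|e_i\|^2\le2\|E\|^2$. The integers $w_i=\lceil s_i\rceil\in\{0,\dots,2n\}$ therefore satisfy
\[
\sum_iw_ia_ia_i^\top\succeq I_r/4\qquad\text{and}\qquad\sum_iw_i\|e_i\|^2\le3\|E\|^2,
\]
and at most $4r$ of them are nonzero. If $4r>n$, the weights $w_i=1$ have the same properties.

Let $f(T)$ minimize $\sum_iw_i\|X'^\top a_i-T_{\pi(i)}\|^2$ over $X'$, and put $\Omega=\operatorname{diag}(w)$. The matrix $\Omega^{1/2}A(X-f(T))$ is an orthogonal projection of $\Omega^{1/2}E$. Thus
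\[
\|X-f(T)\|^2\le4\|\Omega^{1/2}E\|^2\le12\|E\|^2 .
\]
The linear map $f$ is specified by at most $4r$ triples $(i,\pi(i),w_i)$. Padding with zero weights, there are at most $(n^2(2n+1))^{4r}\le n^{20r}$ such maps.\qed

\subsubsection{Proof of lower bound}

Throughout, $\theta_i=X^\top a_i$ and $\xi=\theta_J$.

\paragraph{Proof of claim~\eqref{lb1}:}
The plan is to move a few rows independently to positions with which they are easily confused, and to approximate the result by a permutation. Assume $D>0$. By scaling, we can choose $X$ with $\mmse_\xi(2)\ge D/4$.

Let $y=\theta_J+z$, and draw $J'$ from the posterior of $J$ given $y$, conditionally independently of $J$. The matrix $P_{ij}=\Pr(J'=j\mid J=i)$ is symmetric and doubly stochastic; it is the channel overlap matrix of~\cite{HNW24}. Moreover,
\begin{equation}\label{move}
\sum_{i,j}P_{ij}\|\theta_i-\theta_j\|^2=2n\mmse_\xi(1)\le2nD .
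\end{equation}
Let $J_1,\dots,J_n$ be independent, with $\Pr(J_i=j)=P_{ij}$. The average of $\mmse_{\theta_{J_i}}(1)$ over $i$ is the error in estimating $\theta_{J'}$ from $J$ and $y'=\theta_{J'}+z'$, where $z'$ is fresh noise. Revealing $y$ can only reduce this error, and it makes $J$ irrelevant. Since $(J',y)$ has the law of $(J,y)$, the vectors $y$ and $y'$ are two conditionally independent observations of $\theta_{J'}$ in unit noise. Therefore
\begin{equation}\label{hard}
\sum_i\mmse_{\theta_{J_i}}(1)\ge n\mmse_\xi(2)\ge nD/4 .
\end{equation}

Independently of the $J_i$, form $S\subset[n]$ by including each index independently with probability $p=1/64$. Call $i\in S$ \emph{good} if $J_i\notin S$ and $J_k\ne J_i$ for all other $k\in S$. The transpositions $(i,J_i)$ for good $i$ are disjoint. Apply them to the rows of $AX$ to get $\Theta\in K(A)$. Let $\Theta_S$ consist of the rows of $\Theta$ indexed by $S$, and let $\Xi=(\theta_{J_i})_{i\in S}$.

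Given $i\in S$ and $J_i=j\ne i$, the probability that $i$ is not good is at most $p+p\sum_kP_{kj}=2p$. Row $i$ of $\Xi-\Theta_S$ is zero if $i$ is good, and equals $\theta_{J_i}-\theta_i$ otherwise. So~\eqref{move} yields
\begin{equation}\label{close}
\E\|\Xi-\Theta_S\|^2\le4p^2nD\qquad\text{and}\qquad\E\|\Theta-AX\|^2\le4pnD .
\end{equation}

Now condition on $S$. Observe $\Theta_S$ and $\Xi-\Theta_S$ at signal-to-noise ratio $2$, with independent noises. The sum of the two observations, divided by $\sqrt2$, is an observation of $\Xi$ at ratio $1$. Data processing and subadditivity of information over independent channels give
\[
I_\Xi(1)\le I_{\Theta_S}(2)+I_{\Xi-\Theta_S}(2)\le I_\Theta(2)+I_{\Xi-\Theta_S}(2).
\]
The rows of $\Xi$ are independent and $\Theta$ is $R$-regular. Applying~\eqref{total} to each term, we obtain
\[
\frac12\sum_{i\in S}\mmse_{\theta_{J_i}}(1)\le\sqrt{2R\,\E[\|\Theta-AX\|^2\mid S]}+\E[\|\Xi-\Theta_S\|^2\mid S].
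\]
Average over $S$ using~\eqref{hard},~\eqref{close} and Jensen's inequality. The result is
\[
pnD/8\le\sqrt{8pnDR}+4p^2nD .
\]
As $4p=1/16$, this gives $R\ge pnD/2048=2^{-17}nD$.\qed

\paragraph{Proof of claim~\eqref{lb2}:}
Fix any $X$ and let $\Theta=\Pi AX$ with $\Pi$ uniform. Let $Q_t$ be the law of $\sqrt t\,\Theta+W$, and let $q_t$ be the law of one of its rows. The laws $Q_t$ and $q_t^{\otimes n}$ arise from one channel, applied to a uniform permutation and to a uniform element of $[n]^n$ respectively. By data processing,
\begin{equation}\label{meanfield}
0\le nI_\xi(t)-I_\Theta(t)=\KL(Q_t\|q_t^{\otimes n})\le\log(n^n/n!)\le n .
\end{equation}
Applying~\eqref{incr} to both $\Theta$ and $\xi$ gives, for $\eps\in(0,1/2]$,
\[
\frac{\eps(1+\eps)}2R\ge I_\Theta(1)-I_\Theta(1-\eps)\ge\frac{\eps n}2\mmse_\xi(1)-n .
\]
Taking the supremum over $X$, we get $R\ge(1-\eps)nD-2n/\eps$. If $D\ge8$, choose $\eps=\sqrt{2/D}$. If $D<8$, the claim is trivial.\qed

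\subsubsection{Proof of optimality of the MLE}

Part (c) follows from the next lemma, because $K(A)$ is a closed cone and $R\ge1$. The lemma is the classical local entropy argument~\cite{LeC73,Bir83}. Its two bounds match because a cone has the same local entropy at every scale.

\begin{lemma}\label{lem:cone}
Let $K$ be a closed subset of a Euclidean space, let $\theta\in K$, and let $\widehat\theta$ be a point of $K$ nearest to $\theta+z$. For all $x\ge0$,
\[
\Pr\big\{\|\widehat\theta-\theta\|^2>C(L(K)+1+x)\big\}\le e^{-x}.
\]
If $K$ is a cone, with minimax squared error $R_K$ in unit noise, then $L(K)\le\max\{\log16,\,64R_K\}$.
\end{lemma}

\begin{proof}
Write $L=L(K)$. The part of $K$ in any ball of radius $\rho$ is covered by $e^L$ balls of radius $\rho/2$, and hence by $e^{jL}$ balls of radius $2^{-j}\rho$. Let $Z(\rho)$ be the supremum of $\langle z,\theta'-\theta\rangle$ over $\theta'\in K$ with $\|\theta'-\theta\|\le\rho$. Dudley's entropy bound gives $\E Z(\rho)\le C_1\rho\sqrt L$.

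The definition of $\widehat\theta$ implies $\|\widehat\theta-\theta\|^2\le2\langle z,\widehat\theta-\theta\rangle$. So the event $\rho/2<\|\widehat\theta-\theta\|\le\rho$ forces $Z(\rho)\ge\rho^2/8$. Since $Z(\rho)$ is $\rho$-Lipschitz in $z$, this has probability at most $e^{-\rho^2/512}$ once $\rho\ge16C_1\sqrt L$. Summing over $\rho=2^j\sqrt{C(L+1+x)}$ for $j\ge1$ proves the first statement.

For the second, suppose that $M\ge16$ points of $K$ lie in a ball of radius $\rho$ and are $\rho/2$ apart. Since $K$ is a cone, we may rescale so that $\rho^2=\frac12\log M$. Under the uniform prior on these points, the mutual information is at most $\frac14\log M$ by~\eqref{total}. By Fano's inequality, every estimator errs by at least $\rho/4$ with probability at least $1/2$. Hence $R_K\ge\rho^2/32=(\log M)/64$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:D}}

\paragraph{Part (a):}
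Let $\xi=X^\top a_J$. The function $F_\xi$ is concave, and $\widetilde D=\sup_XF_\xi'(1)$. By scaling, $tF'_\xi(t)\le\widetilde D$ for all $t>0$. Inequalities~\eqref{incr} and~\eqref{KT} now give
\begin{gather*}
\tfrac14\mmse_\xi(1)\le I_\xi(1)-I_\xi(\tfrac12)\le F_\xi(\tfrac12)-F_\xi(\tfrac1{16})\le\widetilde D\log8,\\
\tfrac12F'_\xi(1)\le F_\xi(1)-F_\xi(\tfrac12)\le I_\xi(8)-I_\xi(1)\le\tfrac12D\log8 .
\end{gather*}
Take suprema over $X$.

\paragraph{Part (b):}
The vector $\xi$ lies in a subspace of dimension $s$, which we identify with $\R^s$. Stam's isoperimetric inequality~\cite{DCT91} states that a density on $\R^s$ with differential entropy $h$ has Fisher information at least $2\pi es\,e^{-2h/s}$. The vector $\xi+z$ has Fisher information $s-\mmse_\xi(1)$ (see~\cite{GSV05}) and entropy $I_\xi(1)+\frac s2\log(2\pi e)$. Since $I_\xi(1)\le H$, we get $s-\mmse_\xi(1)\ge se^{-2H/s}$.

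\paragraph{Part (c):}
Let $V$ be the space obtained by subtracting from each vector of $\range(A)$ the mean of its entries. Its dimension is at least $\max\{1,r-1\}\ge r/2$. An extreme point $v$ of the polytope $V\cap[-1,1]^n$ has at least $\dim V$ entries equal to $\pm1$. After a change of sign, $\Pr(v_J=1)\ge\alpha:=r/(4n)$. Also $\Pr(v_J\le1/2)\ge1/3$, by Markov's inequality applied to $1+v_J$.

Put $t=\frac12\log(1/\alpha)$, and let $p_u$ be the density of $\mathcal N(\sqrt t\,u,1)$. For $u\in[-1,1/2]$, the median of $\log(p_1/p_u)$ under $p_1$ is $t(1-u)^2/2\le\log(1/\alpha)$. Thus $\int\min\{p_u,\alpha p_1\}\ge\alpha/2$. If $g(u)$ is the risk of an arbitrary estimator at $u$, it follows that
\[
g(u)+\alpha g(1)\ge\frac{(1-u)^2}2\int\min\{p_u,\alpha p_1\}\ge\frac\alpha{16}.
\]
Consequently
\[
\E g(v_J)\ge\frac1n\sum_{j:\,v_j\le1/2}\big(g(v_j)+\alpha g(1)\big)\ge\frac\alpha{48}.
\]
Translation does not affect the MMSE, so $D\ge t\mmse_{v_J}(t)\ge\alpha\log(1/\alpha)/96$.\qed

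\subsection{Proof of Corollary~\ref{cor}}

\paragraph{Part (a):}
Proposition~\ref{prop:D}(b) gives $D\le\min\{r,2\log k\}$. Since $r\le k\le n$, we also have $r\log r\le n\min\{r,\log k\}$. Combine~\eqref{rate} with $R\le nm$.

\paragraph{Part (b):}
The upper bound follows from part (a). For the lower bound, let $s=\min\{d,m,\lfloor\log n\rfloor\}$, let $\theta_i$ consist of the first $s$ entries of $a_i$, and let $\xi=\theta_J$. By Jensen's inequality, $F_\xi(1)\ge-\log U$, where $U=n^{-2}\sum_{i,j}e^{-\|\theta_i-\theta_j\|^2}$.

We have $\E U\le1/n+\beta^s$, where $\beta=\E e^{-(A_{11}-A_{21})^2}<1$. Changing one row changes $U$ by at most $2/n$. By the bounded differences inequality, $U\le\beta^s+2n^{-1/4}$ with probability at least $1-e^{-\sqrt n/2}$. Put $\gamma=\max\{\sqrt\beta,e^{-1/8}\}$. Then $\gamma^s-\beta^s\ge(1-\gamma)n^{-1/8}$, so $U\le\gamma^s$ on this event for large $n$.

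By the law of large numbers, $n^{-1}\sum_i\|\theta_i\|^2\le2s\E A_{11}^2$ with probability tending to one. On both events,~\eqref{Fbound} yields $D\ge s\log^2(1/\gamma)/(16\,\E A_{11}^2)$. Since $d\ge r$, the result follows from~\eqref{rate}.

\paragraph{Part (c):}
The case $r=1$ follows from~\eqref{rate}, so let $r\ge2$. Change basis so that $d=r$ and $\E a_Ja_J^\top=I_r/r$. Then $\E\|a_J\|^2=1$ and $\|a_i\|^2\le\kappa$. Hence a fraction at least $1/(4\kappa)$ of the rows have $\|a_i\|^2\ge3/4$. For such a row, $\|a_J-a_i\|\le1/20$ implies $\langle a_J,a_i/\|a_i\|\rangle\ge4/5$, which has probability at most $25/(16r)$.

Let $s=\min\{m,\lceil\log r\rceil\}$, let $G\in\R^{r\times s}$ be standard Gaussian, and put $t=200(e^6-1)$. Since $\E_Ge^{-t\|G^\top b\|^2}=(1+2t\|b\|^2)^{-s/2}$, each of the rows above satisfies
\[
\E_G\E_Je^{-t\|G^\top(a_J-a_i)\|^2}\le\frac{25}{16r}+e^{-3s}\le\min\{0.84,\,5e^{-s}\}\le e^{-cs}.
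\]
For fixed $G$ put $\xi=G^\top a_J$. The other rows contribute nonnegative terms to $F_\xi$, so Jensen's inequality gives $\E_GF_\xi(t)\ge cs/(4\kappa)$. On the other hand, $\E_G\E_J\|\xi\|^2=s$, so~\eqref{Fbound} gives $\E_GF_\xi(t)\le\sqrt{8tsD}$. Thus $D\ge cs/\kappa^2$.

If $m\ge\log r$, the last term in~\eqref{rate} is at most the first. Otherwise $R\le nm\le C\kappa^2nD$.\qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

We have $\Phi\asymp\min\{s,\log n\}$ and $\Phi\le m$, so the hypothesis implies $r=o(n)$. It suffices to prove each bound along a further subsequence of any given subsequence.

\subsubsection{Proof of upper bound}

Proposition~\ref{prop:D}(b) gives $D\le\Phi$. If $r\log n=o(n\Phi)$, apply~\eqref{ub} with $\eps\to0$ slowly. Otherwise we may assume that $\Phi=O(r\log n/n)$. Then $\Phi=o(\log n)$, so $s=o(\log n)$ and $\Phi\sim s$. It follows that $s=o(r)$, and so $s=m$ eventually. In this case $R\le nm\sim n\Phi$.

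\subsubsection{Proof of lower bound}

In view of the deterministic upper bound, it is enough to show that $\E R\ge(1-o(1))n\Phi$. Let $G$ consist of the first $s$ columns of $A$. Put $\Theta=\Pi G$ with $\Pi$ uniform, and $Y_t=\sqrt t\,\Theta+W$ with $W\in\R^{n\times s}$. Write $I_\Theta$ for the information conditional on the value of $G$.

Unconditionally, $\Theta$ is standard Gaussian. The chain rule therefore gives
\[
\E I_\Theta(t)=\frac{ns}2\log(1+t)-I(G;Y_t).
\]
Given $A$, the matrix $\Theta$ is $R$-regular, since it lies in $K(A)$ after padding with zero columns. Using~\eqref{incr} and $\log\frac{1+t}{1+(1-\eps)t}\ge\frac{\eps t}{1+t}$, we obtain, for $\eps\in(0,1/2]$,
\begin{equation}\label{gausslb}
(1+\eps)\E R\ge\frac{nst}{1+t}-\frac2\eps I(G;Y_t).
\end{equation}

\paragraph{Case 1:} Suppose that $s$ is constant, so that $\Phi\to s$. Fix $t$ and let $G'$ be an independent copy of $G$. The law of $Y_t$ given $G$ is unchanged by permuting the rows of $G$. Convexity of the divergence thus gives
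\[
I(G;Y_t)\le\frac t2\,\E\min_{\Pi'}\|G-\Pi'G'\|^2=o(n).
\]
The last step holds because, in fixed dimension, the Gaussian empirical measure converges in mean square in the $2$-Wasserstein distance. In~\eqref{gausslb}, let $n\to\infty$, and then let $t\to\infty$ and $\eps\to0$.

\paragraph{Case 2:} Suppose that $s\to\infty$, so that $\Phi\to\infty$. Take $t=n^{2/s}-1$, for which $st/(1+t)=\Phi$. Let $y$ be one row of $Y_t$. Unconditionally the rows of $Y_t$ are i.i.d., so~\eqref{meanfield} gives $I(G;Y_t)\le nI(G;y)+n$.

We bound $I(G;y)$ by the standard soft covering argument~\cite{Hay06}. Let $g_1,\dots,g_n$ be the rows of $G$. By symmetry we may take $y=\sqrt t\,g_1+z$. The information density
\[
\imath=\log\frac{p(y\mid g_1)}{p(y)}=\frac s2\log(1+t)+\frac12\Big(\frac{\|y\|^2}{1+t}-\|z\|^2\Big)
\]
has mean $\log n$ and variance $\Phi$. Jensen's inequality over $g_2,\dots,g_n$ gives
\[
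I(G;y)=\E\log\frac{\sum_jp(y\mid g_j)}{n\,p(y)}\le\E\log(1+e^{\imath}/n)\le\log2+\sqrt\Phi .
\]
Hence $I(G;Y_t)=o(n\Phi)$. In~\eqref{gausslb}, let $n\to\infty$ and then $\eps\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:out}}

Let $K_{\sf out}$ be the parameter set, and write $R_{\sf out}=nm\M_{\sf out}(A)$ and $L=L_m(A)$. The set $K_{\sf out}$ is a closed cone and $rm\le R_{\sf out}\le nm$. So Lemma~\ref{lem:cone} shows that the MLE is rate optimal. If all rows of $A$ are equal, then $L=0$ and $R_{\sf out}=rm$. Otherwise $L\ge\log2$, which we now assume.

\paragraph{Upper bound:}
We have $K_{\sf out}=\bigcup_BK(B)$, where $B$ runs over the $\binom{2n-1}n\le4^n$ multisets of $n$ rows of $A$. Applying Lemma~\ref{lem:cone} to the finite sets $\{X^\top a_i\}_{i\le n}$ shows that $D_m(B)\le CL$. Claim~\eqref{ub} and the second statement of Lemma~\ref{lem:cone} then give $L(K(B))\le C(nL+rm+r\log n)$, which is trivial if $B=0$.

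Now $L(K_{\sf out})\le n\log4+\max_BL(K(B))$ and $r\log(n/r)\le n$. The first statement of Lemma~\ref{lem:cone} yields
\[
R_{\sf out}\le C(nL+rm+r\log r).
\]
If $r\le2^m$, the last term is at most $rm$. Suppose instead that $r>2^m$. By a volume argument, the unit ball of $\R^m$ contains $2^m$ points at mutual distances at least $1/2$. Some $X$ maps $2^m$ linearly independent rows of $A$ to these points. Hence $L\ge m\log2$, and $R_{\sf out}\le nm\le2nL$.

\paragraph{Lower bound:}
Choose $X$ so that $M=e^L$ of the points $X^\top a_i$ lie in a ball of radius $2$ and are at mutual distances at least $1$. Let $\xi$ be uniform on them. A matrix whose rows are i.i.d.\ copies of any multiple of $\xi$ lies in $K_{\sf out}$, so $\xi$ is $(R_{\sf out}/n)$-regular. Inequality~\eqref{Fbound} with $t=2L$ and $v=4$ gives
\[
0.4L\le-\log(M^{-1}+M^{-2})\le F_\xi(2L)\le\sqrt{64LR_{\sf out}/n}.
\]
Thus $R_{\sf out}\ge nL/400$.\qed

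\section{Discussion}

Two questions remain open.

\subsection{Designs of nearly full rank}

We do not know whether the term $r\log r/(nm)$ in~\eqref{rate} can be removed for every design. It comes from Lemma~\ref{lem:list}, which records how $4r$ rows are matched and not only which rows they are. A list of size $(en/r)^{O(r)}$ would suffice, but no such list exists in general: for $A=I_n$ and a matrix $T$ with distinct rows, all $n!$ rearrangements of $T$ fit exactly. Removing the term therefore requires an argument that accounts for the approximate symmetries of $\range(A)$.

\subsection{Constants when both terms matter}

Theorem~\ref{thm:gauss} assumes that the cost of the permutation dominates that of the coefficients. The leading constant when the two costs are comparable is not determined here. It would also be useful to have an explicit estimator that attains the constant in Theorem~\ref{thm:main}(b).

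\begin{thebibliography}{99}\small
\bibitem{BM17} M.~Behr and A.~Munk. Minimax estimation in linear models with unknown design over finite alphabets. arXiv:1711.04145, 2017.
\bibitem{Bir83} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65, 1983.
\bibitem{BDM14} C.~Boutsidis, P.~Drineas and M.~Magdon-Ismail. Near-optimal column-based matrix reconstruction. \emph{SIAM J. Comput.}, 43, 2014. arXiv:1103.0995.
\bibitem{DCT91} A.~Dembo, T.~M. Cover and J.~A. Thomas. Information theoretic inequalities. \emph{IEEE Trans. Inform. Theory}, 37, 1991.
\bibitem{FMR19} N.~Flammarion, C.~Mao and P.~Rigollet. Optimal rates of statistical seriation. \emph{Bernoulli}, 25, 2019.
\bibitem{GWX26} S.~Gong, Y.~Wu and J.~Xu. The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186, 2026.
\bibitem{GR09} E.~Greenshtein and Y.~Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. \emph{IMS Lecture Notes Monogr. Ser.}, 57, 2009.
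\bibitem{GSV05} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem{HNW24} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
\bibitem{Hay06} M.~Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem{HSS17} D.~Hsu, K.~Shi and X.~Sun. Linear regression without correspondence. \emph{Advances in Neural Information Processing Systems}, 2017.
\bibitem{JZ09} W.~Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.}, 37, 2009.
\bibitem{KT17} A.~Kolchinsky and B.~D. Tracey. Estimating mixture entropy with pairwise distances. \emph{Entropy}, 19:361, 2017.
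\bibitem{LeC73} L.~Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1, 1973.
\bibitem{LH25} Y.~Liang and Y.~Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025.
\bibitem{Ney22} M.~Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329, 2022.
\bibitem{PWC17} A.~Pananjady, M.~J. Wainwright and T.~A. Courtade. Denoising linear models with permuted data. \emph{IEEE International Symposium on Information Theory}, 2017. arXiv:1704.07461.
\bibitem{PWC18} A.~Pananjady, M.~J. Wainwright and T.~A. Courtade. Linear regression with shuffled data: Statistical and computational limits of permutation recovery. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem{PN24} A.~Prasadan and M.~Neykov. Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv:2412.03832, 2024.
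\bibitem{RXZ19} G.~Reeves, J.~Xu and I.~Zadik. The all-or-nothing phenomenon in sparse linear regression. \emph{Conference on Learning Theory}, 2019.
\bibitem{Rob51} H.~Robbins. Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proc. Second Berkeley Symposium}, 1951.
\bibitem{SBL20} M.~Slawski, E.~Ben-David and P.~Li. Two-stage approach to multivariate linear regression with sparsely mismatched data. \emph{J. Mach. Learn. Res.}, 21, 2020.
\bibitem{WV11} Y.~Wu and S.~Verd\'u. MMSE dimension. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\end{thebibliography}

\end{document}
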